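# Optimal polylogarithmic sample bounds for nonsmooth, nonconvex stochastic optimization with capacity or budget constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugg and Aswani proved that Sample Average Approximation (SAA) solves a single-index problem with an $\ell_1$ constraint in dimension $p$ to accuracy $\delta$ from $O(\delta^{-2}\log p)$ samples. We allow the cost to contain, in addition, a maximum of arbitrarily many smooth nonconvex functions. Ordinary SAA can then need order $p$ samples. On convex feasible sets, we show that SAA over a shortlist built from pilot samples needs only $O(\delta^{-3}\log^2p)$. Our bound reduces to that of Bugg and Aswani when the added term vanishes. In high dimension it is optimal among all methods, up to an absolute constant.

*Keywords:* Sample average approximation; Sample bounds; Nonconvex optimization; Minimax lower bounds

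## 1. Introduction

Let $f(x,\xi)$ be the cost of a decision $x$ in a random scenario $\xi$. We study the problem

$$\min_{x\in\mathcal X}\{F(x):=\mathbb E f(x,\xi)\},\tag{1}$$

where $\mathcal X$ is a compact subset of $\Lambda=\{x\in\mathbb R^p:\|x\|_1\le1\}$. Any other budget can be rescaled to one. We write $x^*$ for a global minimizer and put $\operatorname{gap}(x)=F(x)-F(x^*)$.

Given independent scenarios $\xi_1,\dots,\xi_n$, Sample Average Approximation over a set $\mathcal S\subseteq\mathcal X$ returns any

$$\hat x_n\in\arg\min_{x\in\mathcal S}\Big\{F_n(x):=\frac1n\sum_{i=1}^nf(x,\xi_i)\Big\}.\tag{2}$$

We call the case $\mathcal S=\mathcal X$ *ordinary SAA*.

### 1.1. Sample bounds

A sample bound tells how many scenarios guarantee

$$\mathbb P\big(\operatorname{gap}(\hat x_n)\le\delta\big)\ge1-\alpha.\tag{3}$$

For general Lipschitz costs, covering arguments give bounds that are linear in $p$ [18]. Bugg and Aswani [5, Proposition 4] showed that order $\delta^{-2}\log(2p/\alpha)$ samples suffice when $f(x,\xi)=g(\xi^{\mathsf T}x)$, with $g$ Lipschitz and $\|\xi\|_\infty$ bounded.

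Recourse costs and worst-case costs are rarely of this form, since they are maxima of many functions. Feldman [9] showed that ordinary SAA on $\Lambda$ can need order $p$ samples even for a maximum of affine functions. When the whole problem is convex, mirror descent restores the logarithmic bound [15]. We ask what happens when the cost is both a large maximum and nonconvex.

### 1.2. Contributions and outline

We consider a convex set $\mathcal X$ and costs

$$f(x,\xi)=g(M_\xi x,\xi)+h(x,\xi).\tag{4}$$

The first term is a Lipschitz index model of scale $A$. The second is a maximum of any number of functions whose slope and curvature in the $\ell_1$ norm are at most $D$. Neither term has to be convex. Set $\ell=\log(2p+1)$ and

$$N(\delta,\alpha)=\frac{(A+D)^2}{\delta^2}\log\frac{2p}{\alpha}+\frac{DA^2\ell}{\delta^3}+\frac{D^3\ell^2}{\delta^3}.\tag{5}$$

Our main result is that (5) is the sample complexity of this class.

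* SAA over a shortlist achieves (3) with $O(N(\delta,\alpha))$ samples in total (Proposition 5). When $D=0$, the method is ordinary SAA and we recover [5, Proposition 4] up to a constant.
* Every method needs order $N(\delta,\alpha)$ samples when $\delta/D$ is small and $(A^2+D^2\ell)/\delta^2\le\sqrt p$ (Proposition 7). In particular, the squared logarithm and the third power of $1/\delta$ are both necessary.

These are statements about sample size. The shortlist has quasi-polynomial size in $p$, and we do not claim a polynomial running time.

Section 2 states the assumption and collects known tools. Section 3 proves the upper bound. Section 4 treats ordinary SAA and two-stage programs, and Section 5 proves the lower bound.

### 1.3. Comparison to other sample bounds

For convex problems, mirror descent [15] and regularized SAA [13] avoid polynomial dependence on $p$. For ordinary convex SAA, Carmon, Livni and Yehudayoff [6] showed that the dimension term is $p/\delta$ up to a logarithm. Methods for weakly convex costs, such as those in [8], guarantee approximate stationarity rather than (3).

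Without convexity, chaining bounds are available [16], and Cheng et al. [7] obtained the sharp order $p/\delta^2$ for Lipschitz costs on $\ell_2$ and $\ell_\infty$ balls. Bounds of this kind cover every solution of ordinary SAA, so by Feldman's example they cannot be sublinear in $p$ for (4). We know of no earlier sublinear bound for (4) by any method.

The general bound in [5, Proposition 7] needs a comment. Its displayed formula has the Euclidean Lipschitz constant $L$ inside a logarithm. However, the net in its proof has log-cardinality of order $L^2\delta^{-2}\log p$, so for bounded costs the proof gives order $L^2\delta^{-4}\log p$. Feldman's example is bounded and has $L=\sqrt p$, and it contradicts the displayed formula.

Our proofs borrow several ideas. Random sparsification is due to Maurey [17], and its version for smooth functions appears in [10]. Enumerating sparse vectors is the basis of the approximation schemes in [12,2]. Enumerating the runs of an online algorithm is used in [3]. Subtracting a minorant to leave a nonnegative remainder of small variance is the key step of [6]. There one affine minorant per scenario suffices, whereas we need a hierarchy of curved ones. Our lower bound combines Feldman's random maxima with dense submatrices of a random matrix, which are related to the planted cliques used for computational hardness in [11].

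## 2. Random sparsification

Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences. A continuously differentiable function $\phi$ on $\Lambda$ is *$D$-regular* if, for all $x,y\in\Lambda$,

$$\|\nabla\phi(x)\|_\infty\le D,\qquad\|\nabla\phi(x)-\nabla\phi(y)\|_\infty\le D\|x-y\|_1.$$

Its first-order Taylor remainder is then at most $\frac D2\|x-y\|_1^2$ in absolute value.

**Assumption.** The set $\mathcal X\subseteq\Lambda$ is compact and convex, and (4) holds on $\Lambda$. For every $\xi$:

(a) The function $g(\cdot,\xi)$ is 1-Lipschitz in the Euclidean norm. The matrix $M_\xi$, which may have any number of rows, has columns of Euclidean norm at most $A$.

(b) For every $y\in\Lambda$ there is a $D$-regular function $\phi_y(\cdot,\xi)\le h(\cdot,\xi)$ on $\Lambda$, with equality at $y$.

All these maps are jointly measurable, and $g(0,\xi)$ and $h(0,\xi)$ are integrable.

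Condition (b) says that $h$ is a pointwise maximum of $D$-regular functions, with $\phi_y$ a piece that is active at $y$. Our method uses the decomposition (4) and these pieces. The condition is preserved by averaging over scenarios, and it makes $h$ $D$-Lipschitz in $\ell_1$.

Subtracting terms that depend only on $\xi$, we take $g(0,\xi)=h(0,\xi)=0$. Then

$$|g(M_\xi x,\xi)|\le A,\qquad|h|\le D,\qquad|\phi_y|\le3D,\qquad0\le h-\phi_y\le4D.\tag{6}$$

We write $F=G+H$ and $F_n=G_n+H_n$ according to (4).

Let $V=\{0,\pm e_1,\dots,\pm e_p\}$, and let $V_k$ be the set of averages of $k$ points of $V$, with repetition allowed. Thus $\log\#V_k\le k\ell$. For $x\in\Lambda$, *hints for $x$* are i.i.d. points $z_1,z_2,\dots$ of $V$ with mean $x$. They are independent of the scenarios, and $\mathbb E_z$ denotes expectation over them.

The next two results are known in substance [10,14,17]. We prove the forms that we need.

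**Proposition 1.** *If $\phi$ is $D$-regular and $\bar z$ is the average of $k$ hints for $x$, then*

$$|\mathbb E_z\phi(\bar z)-\phi(x)|\le2D/k,\qquad\mathbb E_z(\phi(\bar z)-\phi(x))^2\le5D^2/k.$$

**Proof.** The points $(z_1+\dots+z_j+(k-j)x)/k$, for $0\le j\le k$, form a martingale in $\Lambda$ from $x$ to $\bar z$. Its steps have $\ell_1$ norm at most $2/k$. At each step the linear Taylor term has mean zero and the remainder is at most $2D/k^2$. This gives the first bound.

Changing one hint changes $\phi(\bar z)$ by at most $2D/k$, so its variance is at most $D^2/k$ by the Efron–Stein inequality [4]. Adding the squared bias gives the second bound. □

**Proposition 2.** *Suppose the assumption holds.*

*(i) For every $\sigma>0$, the set $\mathcal X$ is a union of at most $\exp(\ell\lceil4A^2/\sigma^2\rceil)$ compact convex cells, on each of which $G$ varies by at most $\sigma$.*

*(ii) With probability at least $1-\alpha$, we have $\sup_\Lambda|G_n-G|\le CA\sqrt{\log(2p/\alpha)/n}$.*

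**Proof.** Both claims are trivial if $A=0$. Otherwise, note that $G$ is 1-Lipschitz for the seminorm $\|x\|_M=(\mathbb E\|M_\xi x\|_2^2)^{1/2}$. The average of $m=\lceil4A^2/\sigma^2\rceil$ hints for $x$ satisfies $\mathbb E_z\|\bar z-x\|_M^2\le A^2/m\le\sigma^2/4$. The nonempty sets $\{x\in\mathcal X:\|x-v\|_M\le\sigma/2\}$ with $v\in V_m$ therefore prove (i).

Maurer's contraction inequality [14] states that, for 1-Lipschitz functions $g_i$ on Euclidean space,

$$\mathbb E\sup_x\sum_i\epsilon_ig_i(M_ix)\le\sqrt2\,\mathbb E\sup_x\sum_i\langle\boldsymbol\epsilon_i,M_ix\rangle,$$

where the $\epsilon_i$ and the entries of the $\boldsymbol\epsilon_i$ are independent random signs. Over $\Lambda$, the supremum on the right is a maximum of $2p$ sub-Gaussian variables with variance proxy $nA^2$. By symmetrization, both $\sup(G_n-G)$ and $\sup(G-G_n)$ have mean at most $4A\sqrt{\log(2p)/n}$. McDiarmid's inequality [4] and (6) give (ii). □

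## 3. New sample bounds

In Sections 3.1 and 3.2 we take $D>0$ and use the notation

$$\Gamma(\sigma)=\frac{(A^2+D^2\ell)\,\ell}{\sigma^2}.$$

### 3.1. Mirror descent with hints

Mirror descent can stall at a local minimum. We show that one hint for $x$ per step lets it compete with $x$ globally. Hints take only $2p+1$ values, so we can then try every hint sequence without knowing $x$.

Let $\omega(x)=\frac12e^2\ell\,\|x\|_{1+1/\ell}^2$. For $1<r\le2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex in $\ell_r$ [1]. Since $\|x\|_1\le e\|x\|_{1+1/\ell}$, the function $\omega$ is 1-strongly convex in $\ell_1$. Also $0\le\omega\le4\ell$ on $\Lambda$.

On a compact convex set $\mathcal Y\subseteq\Lambda$, mirror descent starts from $x_1=\arg\min_{\mathcal Y}\omega$ and sets

$$x_{t+1}=\arg\min_{y\in\mathcal Y}\{\omega(y)+\langle\eta v_t-\nabla\omega(x_t),y\rangle\}.\tag{7}$$

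For arbitrary vectors $v_t$ and every $x\in\mathcal Y$, it satisfies

$$\|x_{t+1}-x_t\|_1\le\eta\|v_t\|_\infty,\qquad\sum_t\langle v_t,x_t-x\rangle\le\frac{4\ell}\eta+\frac\eta2\sum_t\|v_t\|_\infty^2.\tag{8}$$

The first inequality follows from the optimality condition for (7) and strong convexity. The second is the standard regret bound [15].

**Proposition 3.** *Let $k\ge1$ be an integer and $T=\lceil4\ell\rceil k^2$. Let $h_1,\dots,h_T$ be fixed functions satisfying condition (b), with minorants $\phi_{s,y}$. There is a rule that computes $x_s\in\mathcal Y$ from $z_1,\dots,z_{s-1}\in V$ and the minorants of $h_1,\dots,h_{s-1}$, with the following property. For every $x\in\mathcal Y$, if the $z_i$ are hints for $x$, then*

$$\frac1T\sum_{s=1}^T\mathbb E_z\big[h_s(x_s)-\phi_{s,x_s}(x)\big]\le\frac{15D}k.\tag{9}$$

**Proof.** Write $\phi_s=\phi_{s,x_s}$. For $1\le s\le T$ and $s\le t\le s+k$, define

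$$w_{s,t}=\frac{s+k-t}k,\qquad y_{s,t}=w_{s,t}x_t+\frac1k\sum_{i=s}^{t-1}z_i,\qquad d_{s,t}=\nabla\phi_s(y_{s,t}),$$

and put $d_{s,s-1}=0$. As $t$ increases, $y_{s,t}$ moves within $\Lambda$ from $x_s$ to the average of $z_s,\dots,z_{s+k-1}$.

Run (7) for $t=1,\dots,T+k-1$, with $\eta=1/(4Dk)$ and

$$v_t=\sum_{\substack{1\le s\le T\\ t-k<s\le t}}w_{s,t}\,(d_{s,t}-d_{s,t-1}).$$

The vector $v_t$ uses only $x_1,\dots,x_t$, the functions $\phi_s$ with $s\le t$, and $z_1,\dots,z_{t-1}$. So the recursion is well defined and has the stated dependence.

We claim that $\|v_t\|_\infty\le4D$, and hence $\|x_{t+1}-x_t\|_1\le1/k$, for all $t$. This is clear for $t=1$. If it holds at time $t-1$, then for $s<t\le s+k$,

$$\|y_{s,t}-y_{s,t-1}\|_1=\Big\|\frac{z_{t-1}-x_{t-1}}k+w_{s,t}(x_t-x_{t-1})\Big\|_1\le\frac3k.\tag{10}$$

Therefore $\|v_t\|_\infty\le D+(k-1)\cdot3D/k\le4D$, which proves the claim.

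Next, we have the identity

$$y_{s,t}-y_{s,t+1}=w_{s,t}(x_t-x)-w_{s,t+1}(x_{t+1}-x)+\frac{x-z_t}k.$$

Expand $\phi_s$ at each $y_{s,t}$, bound the remainder by (10), and sum by parts using $w_{s,s+k}=0$. This gives

$$\phi_s(x_s)-\phi_s(y_{s,s+k})\le\sum_{t=s}^{s+k-1}w_{s,t}\langle d_{s,t}-d_{s,t-1},x_t-x\rangle+\frac1k\sum_{t=s}^{s+k-1}\langle d_{s,t},x-z_t\rangle+\frac{9D}{2k}.$$

The second sum has mean zero because $d_{s,t}$ is independent of $z_t$. By (8), the first sums add up over $s$ to

$$\sum_{t=1}^{T+k-1}\langle v_t,x_t-x\rangle\le16\ell Dk+\frac{4DT}k\le\frac{8DT}k.$$

Finally, $\phi_s$ is independent of $z_s,\dots,z_{s+k-1}$. Proposition 1 therefore gives $\mathbb E_z\phi_s(y_{s,s+k})\le\mathbb E_z\phi_s(x)+2D/k$. Since $\phi_s(x_s)=h_s(x_s)$ and $8+\frac92+2<15$, we obtain (9). □

For $0<\sigma\le D$, *enumeration at accuracy $\sigma$* is the following procedure. Take $k=\lceil15D/\sigma\rceil$, run the rule on each cell from Proposition 2(i) with each sequence in $V^{T-1}$, and collect all the points $x_1,\dots,x_T$. A cell contributes at most $\sum_{s\le T}(2p+1)^{s-1}\le e^{T\ell}$ points. The resulting set thus has log-cardinality at most $C\Gamma(\sigma)$.

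We use enumeration twice. Applied to pilot samples, it produces the shortlist.

**Corollary 1.** *Let $0<\sigma\le D$ and $n\ge C(A+D)^2\sigma^{-2}\log(2p/\alpha)$. From two independent samples of size $n$, one can construct $\mathcal S\subseteq\mathcal X$ with $\log\#\mathcal S\le C\Gamma(\sigma)$ such that $\min_{\mathcal S}\operatorname{gap}\le5\sigma$ with probability at least $1-\alpha$.*

**Proof.** Form the cells of Proposition 2(i) for the empirical distribution of the first sample. By Proposition 2(ii), with probability at least $1-\alpha/2$ the function $G$ varies by at most $3\sigma$ on each cell. Condition on a first sample for which this holds.

The hypothesis ensures $n\ge T$. From the second sample, form $T$ consecutive batches of size $\lfloor n/T\rfloor$. Let $h_s$ and its minorants be the averages over batch $s$. Let $\mathcal S$ be the output of enumeration at accuracy $\sigma$.

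On a cell containing $x^*$, with hints for $x^*$, inequality (9) and $\phi_{s,x_s}\le h_s$ give

$$\frac1T\sum_s\big(\mathbb E_zh_s(x_s)-h_s(x^*)\big)\le\sigma.$$

For a scenario $\xi_i$ in batch $s$, the variable $\mathbb E_zh(x_s,\xi_i)-h(x^*,\xi_i)$ lies in $[-2D,2D]$. Its conditional mean given the earlier scenarios is $\mathbb E_zH(x_s)-H(x^*)$. There are at least $n/2$ such variables. By the Azuma–Hoeffding inequality, with probability at least $1-\alpha/2$,

$$\frac1T\sum_s\mathbb E_zH(x_s)\le H(x^*)+2\sigma.$$

Some point $y\in\mathcal S$ of this cell then has $H(y)\le H(x^*)+2\sigma$, and so $\operatorname{gap}(y)\le5\sigma$. □

Applied to the true distribution, enumeration produces a small family of minorants, one of which is nearly exact at each nearly optimal decision. This family is used only in the analysis.

**Corollary 2.** *For $0<\sigma\le D$ there is a deterministic set $\mathcal N_\sigma\subseteq\mathcal X$ with $\log\#\mathcal N_\sigma\le C\Gamma(\sigma)$ such that, for every $x\in\mathcal X$, some $y\in\mathcal N_\sigma$ satisfies*

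$$\mathbb E\big[h(x,\xi)-\phi_y(x,\xi)\big]\le\operatorname{gap}(x)+2\sigma.$$

**Proof.** Enumerate with the cells of the true distribution, with $h_s=H$, and with minorants $\mathbb E\phi_y(\cdot,\xi)$. By (9), a cell containing $x$ yields a point $y$ with $H(y)-\mathbb E\phi_y(x,\xi)\le\sigma$. Since $x$ and $y$ share a cell,

$$H(x)-H(y)\le F(x)-F(y)+\sigma\le\operatorname{gap}(x)+\sigma.$$

Add the two inequalities. □

### 3.2. Deviations on a finite set

Hoeffding's inequality and a union bound over the shortlist would give a sample bound of order $\delta^{-4}$. Chaining through the minorants of Corollary 2 saves a factor $1/\delta$.

**Proposition 4.** *Let $\mathcal S\subseteq\mathcal X$ be a fixed finite set, let $0<\sigma\le D$, and suppose that*

$$n\ge\frac D\sigma\big(\Gamma(\sigma)+\log\#\mathcal S\big)+\frac{D^2}{\sigma^2}\log\frac1\alpha.\tag{11}$$

*Then, with probability at least $1-\alpha$, every $x\in\mathcal S$ satisfies*

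$$|H_n(x)-H(x)|\le\tfrac12\operatorname{gap}(x)+C\sigma.$$

**Proof.** Put $J=\lfloor\log_2(D/\sigma)\rfloor$ and $k=\lceil D/\sigma\rceil$. For each $x\in\mathcal S$ and $0\le j\le J$, let $\phi^j$ be a minorant that Corollary 2 supplies for $x$ at accuracy $2^j\sigma$. Set $\phi^{J+1}=0$ and $\gamma=\operatorname{gap}(x)+\sigma$. With $\bar z$ the average of $k$ hints for $x$, we have

$$h(x,\xi)=\big[h(x,\xi)-\mathbb E_z\phi^0(\bar z,\xi)\big]+\sum_{j=0}^J\mathbb E_z\big[(\phi^j-\phi^{j+1})(\bar z,\xi)\big].\tag{12}$$

For $j\le J$, Corollary 2, Proposition 1 and (6) give

$$\mathbb E_z\mathbb E_\xi\big(h(x,\xi)-\phi^j(\bar z,\xi)\big)^2\le8D\big(\operatorname{gap}(x)+2^{j+1}\sigma\big)+\frac{10D^2}k\le CD2^j\gamma.$$

The final bound also holds for $j=J+1$, because $h^2\le D^2\le D2^{J+1}\sigma$. Hence the first bracket in (12) has second moment at most $CD\gamma$, and

$$\mathbb E_z\mathbb E_\xi\big[(\phi^j-\phi^{j+1})(\bar z,\xi)^2\big]\le CD2^j\gamma.\tag{13}$$

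Let $\mathcal F_j$ consist of all functions $(\phi^j-\phi^{j+1})(v,\cdot)$ that arise as $x$ ranges over $\mathcal S$ and $v$ over $V_k$. Add to $\mathcal F_0$ the first brackets in (12), of which there are at most $\#\mathcal S$. These families are deterministic, and their members are bounded by $6D$. Since $\Gamma(2^j\sigma)=4^{-j}\Gamma(\sigma)$,

$$u_j:=\log\frac{2(J+1)\#\mathcal F_j}\alpha\le C\Big[4^{-j}\big(\Gamma(\sigma)+\log\#\mathcal S\big)+k\ell+\log\frac1\alpha\Big].$$

Condition (11) implies $n\ge D^3\ell/\sigma^3\ge D^2k\ell/(2\sigma^2)$. Together with (11) itself and $\sigma/D\le2^{-J}$, this gives

$$Du_j/n\le C\sigma(4^{-j}+2^{-J}).\tag{14}$$

By Bernstein's inequality [4] and a union bound, with probability at least $1-\alpha$, all $j\le J$ and all $\psi\in\mathcal F_j$ satisfy

$$\Big|\frac1n\sum_i\psi(\xi_i)-\mathbb E\psi\Big|\le\sqrt{\frac{2u_j\,\mathbb E\psi^2}n}+\frac{8Du_j}n.$$

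Apply this to each term of (12), and move $\mathbb E_z$ inside the square root by Jensen's inequality. By (13) and (14),

$$|H_n(x)-H(x)|\le C\sqrt{\gamma\sigma}\sum_{j=0}^J\big(2^{-j/2}+2^{(j-J)/2}\big)+C\sigma\sum_{j=0}^J\big(4^{-j}+2^{-J}\big).$$

Both sums are bounded by absolute constants. The arithmetic–geometric mean inequality now bounds the right side by $\gamma/2+C\sigma$. □

### 3.3. The main bound

**Proposition 5.** *Suppose the assumption holds with $A,D\ge0$. Let $\delta>0$, $\alpha\in(0,1)$ and $n\ge CN(\delta,\alpha)$. Two pilot samples of size $n$ determine a set $\mathcal S\subseteq\mathcal X$ such that, with probability at least $1-\alpha$, every solution of (2) for a third independent sample of size $n$ has gap at most $\delta$. If $D\le c\delta$, one can take $\mathcal S=\mathcal X$, and $\mathcal X$ need not be convex.*

**Proof.** Let $\sigma=\delta/C_0$, where $C_0\ge6$ is an absolute constant fixed below. By Proposition 2(ii), the third sample satisfies $\sup_\Lambda|G_n-G|\le\sigma$ with probability at least $1-\alpha/3$.

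If $D<\sigma$, then (6) gives $|F_n-F|\le3\sigma$ on $\Lambda$ on this event. Ordinary SAA then has gap at most $6\sigma$ on any compact subset of $\Lambda$.

Otherwise, take $\mathcal S$ from Corollary 1. Conditionally on the pilot samples, apply Proposition 4 to the third sample. Use $\alpha/3$ in both results. Their hypotheses follow from $n\ge CN(\delta,\alpha)$ and $\log\#\mathcal S\le C\Gamma(\sigma)$. With probability at least $1-\alpha$, some $y\in\mathcal S$ has gap at most $5\sigma$, and

$$|F_n(x)-F(x)|\le\tfrac12\operatorname{gap}(x)+C_1\sigma\qquad(x\in\mathcal S),\tag{15}$$

where $C_1$ does not depend on $C_0$. Since $F_n(\hat x_n)\le F_n(y)$, it follows that

$$\operatorname{gap}(\hat x_n)\le3\operatorname{gap}(y)+4C_1\sigma\le(15+4C_1)\sigma.$$

Choose $C_0=15+4C_1$. □

## 4. Bounds for problems

### 4.1. Ordinary SAA

In [5, Proposition 4], the budget is $\lambda$, the link function is $L$-Lipschitz, and $\|\xi\|_\infty\le R$. After rescaling, this is the case $A=\lambda LR$, $D=0$ of Proposition 5. Costs with a bounded Euclidean Lipschitz constant correspond to taking $M_\xi$ to be a multiple of the identity.

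Our analysis also applies to ordinary SAA when $D>0$. A term linear in $p$ is then unavoidable [9]. Up to a logarithm, its coefficient is of order $1/\delta$ rather than the classical $1/\delta^2$. For convex costs this was shown in [6].

**Corollary 3.** *Under the assumption, ordinary SAA satisfies (3) whenever*

$$n\ge C\Big[N(\delta,\alpha)+\frac{Dp}\delta\log\Big(2+\frac{A+D}\delta\Big)\Big].$$

**Proof.** Let $\sigma=c\delta$. The case $D<\sigma$ was handled above. Otherwise, apply Proposition 4 to an $\ell_1$ net of $\mathcal X$ of radius $\sigma/(A+D)$ and size at most $(1+2(A+D)/\sigma)^p$. With Proposition 2(ii), this gives (15) on the net. Both $F$ and $F_n$ are $(A+D)$-Lipschitz, so (15) extends to $\mathcal X$ with a larger constant. Compare $\hat x_n$ with $y=x^*$ as before. □

### 4.2. Two-stage programs

Let $\mathcal X$ be defined by the budget and any further convex capacity constraints. Consider

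$$f(x,\xi)=f_0(x)+\min_{y\ge0}\{a^{\mathsf T}y:By\ge b(x,\xi)\}.$$

Suppose that $f_0$ is $D_0$-regular and that each component of $b(\cdot,\xi)$ is $D_1$-regular. These functions may be nonconvex, as with economies of scale or decision-dependent demand. Suppose also that the dual feasible set $\Theta$ of the recourse problem is nonempty and lies in an $\ell_1$ ball of radius $R$. By linear programming duality,

$$f(x,\xi)=\max_{\theta\in\Theta}\{f_0(x)+\theta^{\mathsf T}b(x,\xi)\}.$$

The assumption holds with $A=0$ and $D=D_0+RD_1$. For $\delta\le D$, a globally $\delta$-optimal decision can therefore be found with probability $1-\alpha$ from

$$O\big(D^3\delta^{-3}\ell^2+D^2\delta^{-2}\log(1/\alpha)\big)$$

scenarios. The numbers of recourse variables and constraints do not enter.

## 5. Lower bounds

A *method* is any rule, possibly randomized, that maps $n$ scenarios to a point of $\mathcal X$. It may know $\mathcal X$, $f$ and all the objects in the assumption, but not the distribution of $\xi$.

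We use a standard testing bound. Let $P_W$, for $W$ in a finite set $\mathcal C$, be distributions with $\mathbb E_{P_0}(dP_W/dP_0)^2\le1+\beta$. Suppose a rule uses $n$ samples to output a list of at most $q$ indices, and that under each $P_W$ the list contains $W$ with probability at least $1/2$. Then

$$n\beta\ge\log\big(\#\mathcal C/(4q)\big).\tag{16}$$

Indeed, Cauchy–Schwarz gives $\frac14\le(1+\beta)^nP_0^n(W\text{ is listed})$, and we sum over $W$.

Our main examples use the budget and capacity constraints

$$\mathcal X_K=\{x\ge0:\|x\|_1\le1,\ \|x\|_\infty\le1/K\}.$$

Fix $\epsilon=10^{-6}$. Let $S(x)$ index the $K$ largest coordinates of $x$, with ties broken by index. Call $x$ *flat* if $\sum_{j\in S(x)}x_j<2\epsilon$. The other coordinates of a flat point are at most $2\epsilon/K$.

Call a family of $K$-subsets of $\{1,\dots,p\}$ *spread* if a random member can be generated one element at a time, with each element chosen uniformly from at least $p^{2/3}$ options given the earlier ones.

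**Proposition 6.** *Let $p\ge C$, $1\le K\le\sqrt p$ and $\delta\le cD$. Let $\mathcal X\subseteq\mathcal X_K$ contain $\mathbf 1_W/K$ for every $W$ in a spread family. Let $\psi\ge0$ be a deterministic cost on $\mathcal X$ that vanishes at these points and exceeds $\delta$ at every flat point. Then there is a cost $h_0(x,\xi)$, a maximum of affine functions with gradients of $\ell_\infty$ norm at most $D/2$, such that any method achieving (3) with $\alpha=1/2$ for $\psi+h_0$ under every distribution needs*

$$n\ge c\,\frac{DK\log p}\delta.$$

**Proof.** Put $q=2/\epsilon$. Choose a maximal subfamily $\mathcal C$ whose pairwise intersections have size at most $K/q^2$.

Each element of a random member falls in a given $K$-set with conditional probability at most $p^{-1/6}$. So the random member meets that set in more than $K/q^2$ elements with probability at most $2^Kp^{-K/(6q^2)}$. By maximality,

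$$\#\mathcal C\ge2^{-K}p^{K/(6q^2)}.\tag{17}$$

For a $K$-set $S$, let $\mathcal L(S)=\{W\in\mathcal C:\#(W\cap S)>\epsilon K\}$. This list has fewer than $q$ members. Otherwise $q$ of them would cover more than $q\epsilon K-\binom q2K/q^2>K$ elements of $S$.

A scenario is either *idle*, in which case $h_0=0$, or a subset $U\subseteq\mathcal C$. In the latter case set

$$h_0(x,U)=\frac D2\max\Big(\{0\}\cup\big\{\mathbf 1_S^{\mathsf T}x-\epsilon:\#S=K,\ \mathcal L(S)\cap U=\emptyset\big\}\Big).$$

Let $\rho=6\delta/(\epsilon D)$, which is at most one. Under $P_0$ the scenario is idle with probability $1-\rho$. Otherwise $U$ contains each member of $\mathcal C$ independently with probability $1/q$. Define $P_W$ in the same way, except that $W$ is always placed in $U$. Then $\mathbb E_{P_0}(dP_W/dP_0)^2=1-\rho+\rho q$.

Under $P_W$, the expected cost is nonnegative and vanishes at $\mathbf 1_W/K$. A point $x$ of gap at most $\delta$ is therefore not flat. Suppose that $W\notin\mathcal L(S(x))$. A non-idle scenario then avoids this list with probability at least $(1-1/q)^{q-1}\ge1/e$. Hence

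$$F(x)\ge\frac{\rho D\epsilon}{2e}>\delta,$$

a contradiction. So a successful output $x$ yields a list $\mathcal L(S(x))$ that contains $W$. Apply (16) with $\beta=\rho q$, and use (17) with $p$ large. □

This shows that convexity of $\mathcal X$ cannot be dropped from Proposition 5 in general. Take $K=\lfloor\sqrt p\rfloor$, $\mathcal X=\{\mathbf 1_W/K:\#W=K\}$ and $\psi=0$. No point is flat, so every method needs polynomially many samples in $p$.

On the convex set $\mathcal X_K$, the cost itself must exclude the flat points. The next proof shows that the assumption allows this with $K$ of order $(A^2+D^2\ell)/\delta^2$.

**Proposition 7.** *Suppose that $0<\delta\le cD$, $0<\alpha\le1/2$ and $(A^2+D^2\ell)/\delta^2\le\sqrt p$. Any method that achieves (3) for all problems satisfying the assumption needs $n\ge cN(\delta,\alpha)$.*

**Proof.** For small $c$, the hypotheses force $p$ to exceed any required absolute constant. It suffices to obtain each term of (5) separately.

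*The third term.* Put

$$r=\Big\lfloor\frac{\log p}{12}\Big\rfloor,\qquad b=\Big\lfloor\frac{D^2}{(33\delta)^2}\Big\rfloor,\qquad m=rb,\qquad K=2m.$$

Then $cD^2\ell/\delta^2\le K\le\sqrt p$. Split the coordinates into nearly equal halves $I_1$ and $I_2$. Let the $p\times p$ matrix $Q$ have independent random signs on $I_1\times I_2$ and zeros elsewhere. We fix a realization with two properties.

First, for an $m$-set $R\subseteq I_1$, call $j\in I_2$ *good* if $\sum_{i\in R}Q_{ij}\ge r\sqrt b/2$. A sum of $b$ random signs has fourth moment at most $3b^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt b/2$ with probability at least $3/32>e^{-3}$. Splitting $R$ into $r$ blocks shows that each column is good with probability at least $e^{-3r}\ge p^{-1/4}$, independently of the others.

By the Chernoff bound, $R$ has fewer than $p^{3/4}/6$ good columns with probability at most $\exp(-p^{3/4}/24)$. There are at most $\exp(\sqrt p\log p)$ sets $R$. So with probability tending to one, every $R$ has at least $p^{3/4}/6$ good columns.

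Second, Hoeffding's inequality shows that, for given nonempty sets $I,I'$ of sizes $i,i'$, the bound

$$|\mathbf 1_I^{\mathsf T}Q\mathbf 1_{I'}|\le2\sqrt{ii'(i+i')\log p}\le2\sqrt{\log p}\,\big(i\sqrt{i'}+i'\sqrt i\big)\tag{18}$$

fails with probability at most $2p^{-2(i+i')}$. There are at most $p^{i+i'}$ pairs of these sizes. So with probability tending to one, (18) holds for all pairs.

Now define

$$\psi(x)=\frac D2\max\Big\{0,\ \frac1{8\sqrt b}-x^{\mathsf T}Qx\Big\}.$$

Consider the sets $W$ made of an $m$-set $R\subseteq I_1$ and $m$ of its good columns. By the first property they form a spread family. Each has $\mathbf 1_W^{\mathsf T}Q\mathbf 1_W/K^2\ge1/(8\sqrt b)$, so $\psi(\mathbf 1_W/K)=0$.

Let $x\in\mathcal X_K$ be flat, and put $i(t)=\#\{j:x_j>t\}$. Then $\int_0^{1/K}i(t)\,dt\le1$ and $\int_{2\epsilon/K}^{1/K}i(t)\,dt\le2\epsilon$. Cauchy–Schwarz on each side of $2\epsilon/K$ gives

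$$\int_0^{1/K}\sqrt{i(t)}\,dt\le2\sqrt{2\epsilon/K}.$$

Write $x=\int_0^{1/K}\mathbf 1_{\{j:x_j>t\}}\,dt$ and integrate (18). Since $r\ge(\log p)/24$,

$$x^{\mathsf T}Qx\le8\sqrt{\frac{2\epsilon\log p}K}\le8\sqrt{\frac{24\epsilon}b}\le\frac1{16\sqrt b}.$$

Hence $\psi(x)\ge D/(32\sqrt b)>\delta$, and Proposition 6 applies on $\mathcal X_K$.

The entries of $Q+Q^{\mathsf T}$ lie in $[-1,1]$. Thus $\psi+h_0$ is a maximum of finitely many $D$-regular functions, and the assumption holds with $g=0$. We obtain $n\ge cD^3\ell^2/\delta^3$.

*The second term.* If $A\le D$, the third term dominates the second. Otherwise take $K=\lfloor A^2/(3\delta)^2\rfloor$ and

$$\psi(x)=A\big(K^{-1/2}-\|x\|_2\big).$$

This cost satisfies condition (a) with $M_\xi$ equal to $A$ times the identity. It is nonnegative on $\mathcal X_K$ and vanishes at $\mathbf 1_W/K$ for all $K$-sets $W$, which form a spread family. A flat point has $\|x\|_2^2\le4\epsilon/K$, so $\psi(x)\ge A/(2\sqrt K)>\delta$. Proposition 6 gives $n\ge cDA^2\ell/\delta^3$.

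*The first term.* This is the classical bound for linear costs. Let $a=\max\{A,D\}$, $\mathcal X=\Lambda$ and $f(x,\xi)=-a\,\xi^{\mathsf T}x$ with $\xi\in\{\pm1\}^p$. This cost can serve as one of the two terms in (4).

Under $P_j$, let the coordinates of $\xi$ be independent, with mean $\theta=4\delta/a$ in coordinate $j$ and mean zero elsewhere. A gap of at most $\delta$ forces $x_j\ge3/4$, which identifies $j$. Inequality (16), with $P_0$ uniform, gives $n\theta^2\ge\log(p/4)$.

The Bretagnolle–Huber inequality [19] states that the two error probabilities of a test between $P_1^n$ and $P_2^n$ sum to at least $\frac12\exp(-n\,\mathrm{KL}(P_1\|P_2))$. Here $\mathrm{KL}(P_1\|P_2)\le2\theta^2$, so $2n\theta^2\ge\log(1/(4\alpha))$. Adding the two bounds gives $n\ge c(A+D)^2\delta^{-2}\log(2p/\alpha)$. □

In the examples for the second and third terms, all the randomness is in the convex cost $h_0$. Alone, that cost could be minimized from $O(D^2\delta^{-2}\log p)$ samples [15]. Adding a nonconvex cost that the method knows exactly is enough to raise the sample complexity to order $D^3\delta^{-3}\log^2p$.
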